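# A Short Proof of the Maximum Likelihood Bound on Noise Sensitivity in Compressed Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract**—A $k$-sparse vector in $\mathbb R^n$ is observed through $m$ linear equations with i.i.d. Gaussian coefficients and independent white Gaussian noise, where $1\le k<m<n$. Reeves and Donoho proved a tail bound for the noise-normalized error of the maximum likelihood estimator that depends only on $(k,m,n)$. It implies that the minimax noise sensitivity is finite when $m\ge k+3$. We give a simpler proof of their bound, valid for the same parameters and with no loss in the constants.

The error is at most one chi-square residual divided by the least squared singular value in a finite family of Gaussian matrices. We control these singular values by averaging over a random hyperplane. The distribution of the least squares error, on which the original proof rests, is not needed.

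## I. INTRODUCTION

We are concerned with recovering a vector $\mathbf x\in\mathbb R^n$ having at most $k$ nonzero entries from the pair $(A,\mathbf y)$, where

$$\mathbf y=A\mathbf x+\mathbf w, \tag{1}$$

$A$ is an $m\times n$ matrix with $m<n$, and $\mathbf w\sim\mathcal N(0,\sigma^2I)$. The noise sensitivity [2] of an estimator is the worst-case ratio of its mean-squared error to $\sigma^2$.

For Gaussian $A$, Reeves and Donoho [1] showed that the maximum likelihood (ML) estimator has finite noise sensitivity with only $k+3$ equations. They also showed that the sensitivity stays bounded when $m/n\to\delta$ and $k/n\to\varepsilon$ with $0<\varepsilon<\delta<1$. Both statements follow from their main result, a tail bound for the ML error.

This paper proves that bound by a shorter route. The only exact law needed for a Gaussian matrix is the following, which is immediate from rotational invariance.

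> **(D)** The squared distance from a standard Gaussian vector in $\mathbb R^m$ to an independent subspace of dimension $j$ is $\chi^2_{m-j}$.

### A. Problem Formulation

Throughout, $A$ is independent of $\mathbf w$ and has i.i.d. $\mathcal N(0,1/m)$ entries. We write $\mathcal B_n(k)$ for the set of $k$-sparse vectors and take $k\ge1$, since for $k=0$ the ML error is zero. The minimax noise sensitivity is

$$M_n^*(m,k)=\inf_g\ \sup_{\mathbf x\in\mathcal B_n(k)}\ \sup_{\sigma^2>0}\frac{\mathbb E\|g(A,\mathbf y)-\mathbf x\|^2}{n\sigma^2},$$

with $g$ ranging over measurable estimators. Its large system version is

$$M^*(\delta,\varepsilon)=\limsup_{n\to\infty}M_n^*(\lceil\delta n\rceil,\lceil\varepsilon n\rceil).$$

Logarithms are natural, including those in the entropy $H(p)=-p\log p-(1-p)\log(1-p)$.

These are the conventions used in the proofs of [1]. The definitions printed there specify unit-variance entries and entropy in bits. Our upper bounds imply those versions too: unit variance divides the squared error by $m$ (after rescaling $\mathbf x$), and entropy in bits enlarges the constant in the bound.

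### B. Relation to Previous Work

The proof in [1] analyzes the least squares fit on every candidate support. It shows that the residual and the error are independent. It then identifies a beta law for the error through a polar decomposition and an inverse Wishart formula. Finally, it multiplies Chernoff bounds for the chi-square and beta laws and optimizes over the signal energy that the support misses.

We dispense with these steps. We retain from [1] the union bound over supports, the chi-square bound for the residual on the true support, and the superadditivity of the rate function.

Our other ingredients also have precedents. Appending the noise to $A$ as an extra column is a standard device in the analysis of the LASSO; see Stojnic [3, Sec. 2.1]. Wu and Verdú [4] used least singular values and a union bound over supports to reach the phase transition $\delta=\varepsilon$ for random signals.

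Sharp small-ball bounds for the least singular value of a Gaussian matrix are usually derived from the Wishart eigenvalue density [5], [6]. We instead test against an independent random direction, as Sankar, Spielman and Teng did for square matrices [7, Thm. 3.3]. The observation here is that this device, applied to Laplace transforms, is accurate enough to give the constants of [1].

## II. UPPER BOUNDS

Let $\hat{\mathbf x}$ be the ML estimate, that is, a minimizer of $\|\mathbf y-A\mathbf b\|^2$ over $\mathbf b\in\mathcal B_n(k)$. Ties may be broken in any measurable way. Put $d=m-k$ and

$$L(t)=\log t+\frac1t-1\quad(t\ge1),\qquad \psi(s)=\frac{(\sqrt{1+2s}-1)^2}{4}\quad(s\ge0).$$

Both functions increase strictly and continuously from $0$ to $\infty$. The constant and the exponent of [1] are

$$T_{k,m,n}=\frac mn\,\rho\lambda^2,\qquad \rho=\frac{m+1}{d+1},\qquad \lambda=L^{-1}\Big(\frac ndH\Big(\frac kn\Big)\Big),$$

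$$\Delta(u)=\max_{0\le s\le u}\min\Big\{L\Big(\sqrt{\tfrac{1+u}{1+s}}\Big),\ \psi(s)\Big\}.$$

Our argument produces the constant

$$\widetilde T_{k,m,n}=\frac mn\,\rho\Lambda,\qquad\text{where}\quad e^{dL(\Lambda)/2}=\binom nk\Big(\frac{m+1}{k}\Big)^{k/2}. \tag{2}$$

**Theorem 1.** *Let $1\le k<m<n$, $\mathbf x\in\mathcal B_n(k)$ and $\sigma^2>0$. For every $u\ge0$,*

$$\mathbb P\left[\frac{\|\hat{\mathbf x}-\mathbf x\|^2}{n\sigma^2}>T_{k,m,n}(1+u)-\frac mn\right]\le2e^{-(m-k)\Delta(u)}. \tag{3}$$

*Moreover, $\widetilde T_{k,m,n}\le T_{k,m,n}$, and (3) holds with $\widetilde T_{k,m,n}$ in place of $T_{k,m,n}$.*

Inequality (3) is [1, Thm. 1]. We prove it in Section IV by exhibiting nonnegative random variables $X,Y$, not necessarily independent, such that

$$1+\frac{\|\hat{\mathbf x}-\mathbf x\|^2}{m\sigma^2}\le\rho\Lambda\,XY \tag{4}$$

and, for all $s\ge0$ and $z\ge1$,

$$\mathbb P[X>1+s]\le e^{-d\psi(s)},\qquad \mathbb P[Y>z^2]\le e^{-dL(z)}. \tag{5}$$

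The other upper bounds of [1] also follow from (4) and (5). Integrating (3) would put a factor $2$ in front of the integral below. A short coupling argument gives the form stated in [1, Thm. 2], which has no such factor.

**Theorem 2.** *If $k\ge1$ and $k+3\le m<n$, then the noise sensitivity of the ML estimator, and hence $M_n^*(m,k)$, is at most*

$$\widetilde T_{k,m,n}\Big(1+\int_0^\infty e^{-(m-k)\Delta(u)}\,du\Big)-\frac mn<\infty. \tag{6}$$

*The same is therefore true with $T_{k,m,n}$.*

*Proof:* Let $\xi$ be exponential with rate $d$, and set $X'=1+\psi^{-1}(\xi)$ and $Y'=[L^{-1}(\xi)]^2$. Both increase with $\xi$, so (5) gives, for $\alpha,\beta\ge0$,

$$\mathbb P[X>\alpha,Y>\beta]\le\min\{\mathbb P[X'>\alpha],\mathbb P[Y'>\beta]\}=\mathbb P[X'>\alpha,Y'>\beta].$$

Integrating over $\alpha$ and $\beta$ yields $\mathbb E[XY]\le\mathbb E[X'Y']$. By the definition of $\Delta$, the event $\xi\le\Delta(u)$ forces $X'Y'\le1+u$. Hence $\mathbb E[X'Y']\le1+\int_0^\infty e^{-d\Delta(u)}du$, and (4) gives the bound.

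Choosing $1+s=(1+u)^{1/4}$ shows that $\Delta(u)\ge\frac38\log(1+u)-1$ for large $u$. Thus the integral converges for $d\ge3$. ∎

**Theorem 3.** *For $0<\varepsilon<\delta<1$,*

$$
\begin{aligned}
M^*(\delta,\varepsilon)&\le\delta\left(\frac{\delta}{\delta-\varepsilon}\,L^{-1}\Big(\frac{2H(\varepsilon)+\varepsilon\log(\delta/\varepsilon)}{\delta-\varepsilon}\Big)-1\right)\\
&\le\delta\left(\frac{\delta}{\delta-\varepsilon}\Big[L^{-1}\Big(\frac{H(\varepsilon)}{\delta-\varepsilon}\Big)\Big]^2-1\right).
\end{aligned}
$$

The last expression is the bound of [1, Thm. 3].

*Proof:* Since $\Delta(u)>0$ for $u>0$, the integral in (6) tends to zero as $d\to\infty$ by dominated convergence. The two expressions are the limits of $\widetilde T_{k,m,n}-m/n$ and $T_{k,m,n}-m/n$. ∎

## III. LOWER BOUNDS

For completeness we recall the known-support argument of [1], which is another application of (D). It plays no part in the proof of Theorem 1.

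**Theorem 4.** *Let $1\le k\le n$. Then $M_n^*(m,k)=\infty$ if $m\le k+1$, and otherwise*

$$M_n^*(m,k)\ge\frac{mk}{n(m-k-1)}.$$

*Proof:* Take $\sigma=1$. Let the first $k$ entries of $\mathbf x$ be i.i.d. $\mathcal N(0,\gamma)$ and the others zero, and let $A_1$ consist of the first $k$ columns of $A$. The Bayes risk $\frac1n\mathbb E\operatorname{tr}(\gamma^{-1}I+A_1^{\mathsf T}A_1)^{-1}$ is a lower bound on $M_n^*(m,k)$.

As $\gamma\to\infty$, this risk diverges if $m<k$ and otherwise increases to $\frac1n\mathbb E\operatorname{tr}(A_1^{\mathsf T}A_1)^{-1}$. Each diagonal entry of this inverse is the reciprocal of the squared distance from one column to the span of the others. By (D) it has the law of $m/\chi^2_{m-k+1}$. Finally, $\mathbb E[1/\chi_j^2]$ equals $1/(j-2)$ for $j\ge3$ and is infinite for $j=1,2$. ∎

In particular, $M^*(\delta,\varepsilon)=\infty$ when $\delta\le\varepsilon$.

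## IV. PROOF OF THEOREM 1

We use one lemma, proved in Section IV-A. Call a matrix *standard Gaussian* if its entries are i.i.d. $\mathcal N(0,1)$.

**Lemma 5.** *Let $\Gamma$ be an $m\times(k+1)$ standard Gaussian matrix, with $k\ge1$ and $d=m-k\ge1$. Put $\kappa=\min_{\|\mathbf v\|=1}\|\Gamma\mathbf v\|^2$. For all $\rho>1$ and $t\ge1$,*

$$\mathbb P[\rho\kappa\le d/t]\le(1-1/\rho)^{-k/2}\,e^{-dL(t)/2}.$$

Define

$$G=\big[\sqrt m\,A,\ \ \mathbf w/\sigma\big],\qquad \mathbf v(\mathbf b)=\Big(\frac{\mathbf x-\mathbf b}{\sigma\sqrt m},\ 1\Big)\in\mathbb R^{n+1}.$$

Then $G$ is standard Gaussian and $G\mathbf v(\mathbf b)=(\mathbf y-A\mathbf b)/\sigma$. The left side of (4) is $\|\mathbf v(\hat{\mathbf x})\|^2$.

For each set $S$ of $k$ indices, the vectors $\mathbf v(\mathbf b)$ with $\mathbf b$ supported in $S$ span a nonrandom subspace of dimension $k+1$. Let $\kappa_S$ be the minimum of $\|G\mathbf v\|^2$ over unit vectors in this subspace. In an orthonormal basis of the subspace, $G$ acts as an $m\times(k+1)$ standard Gaussian matrix. So $\kappa_S>0$ almost surely, and Lemma 5 applies to it.

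Fix a set $S_0$ of $k$ indices containing the support of $\mathbf x$. Let $V$ be the minimum of $\|\mathbf y-A\mathbf b\|^2/\sigma^2$ over $\mathbf b$ supported in $S_0$. This is the squared distance from $\mathbf w/\sigma$ to the span of $k$ columns of $A$, so $V\sim\chi^2_d$ by (D). Since $\hat{\mathbf x}$ is $k$-sparse and minimizes the residual,

$$\Big(\min_S\kappa_S\Big)\|\mathbf v(\hat{\mathbf x})\|^2\le\|G\mathbf v(\hat{\mathbf x})\|^2\le V. \tag{7}$$

This is (4), with

$$X=\frac Vd,\qquad Y=\frac{d}{\rho\Lambda\min_S\kappa_S}.$$

The first bound in (5) is the standard chi-square inequality [8, p. 1325]

$$\mathbb P\big[V\ge d+2\sqrt{dq}+2q\big]\le e^{-q}\qquad(q\ge0),$$

taken at $q=d\psi(s)$. For the second, note the identity

$$L(\alpha\beta)=L(\alpha)+L(\beta)+(1-1/\alpha)(1-1/\beta)\qquad(\alpha,\beta\ge1), \tag{8}$$

which gives $L(\Lambda z^2)\ge L(\Lambda)+2L(z)$. Our value of $\rho$ has $1-1/\rho=k/(m+1)$. The union bound, Lemma 5 and (2) therefore give

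$$\mathbb P[Y>z^2]\le\binom nk\Big(\frac{m+1}k\Big)^{k/2}e^{-dL(\Lambda z^2)/2}\le e^{-dL(z)}.$$

Now let $s$ attain the maximum defining $\Delta(u)$, and put $z^2=(1+u)/(1+s)$. Then

$$\mathbb P[XY>1+u]\le\mathbb P[X>1+s]+\mathbb P[Y>z^2]\le2e^{-d\Delta(u)}.$$

By (4), this proves (3) with $\widetilde T_{k,m,n}$. The numerical inequality $\Lambda\le\lambda^2$, checked in Section IV-B, completes the proof. ∎

### A. Proof of Lemma 5

For a unit vector $\mathbf a\in\mathbb R^{k+1}$, let

$$Q(\mathbf a)=\min\{\|\Gamma\mathbf v\|^2:\langle\mathbf a,\mathbf v\rangle=1\}.$$

When $\mathbf a$ is the first coordinate vector, this is the squared distance from the first column of $\Gamma$ to the span of the others. By (D) and rotational invariance, $Q(\mathbf a)\sim\chi_d^2$ for every fixed $\mathbf a$. The same then holds for $\mathbf a$ uniform on the sphere and independent of $\Gamma$, which we now assume.

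Let $\mathbf v_*$ be a unit vector attaining $\kappa$. The point $\mathbf v_*/\langle\mathbf a,\mathbf v_*\rangle$ is feasible, so

$$Q(\mathbf a)\le\kappa/\langle\mathbf a,\mathbf v_*\rangle^2.$$

Write $\mathbf a$ as a normalized Gaussian vector. Given $\Gamma$, the factor $\langle\mathbf a,\mathbf v_*\rangle^{-2}$ then has the law of $1+W/Z^2$, where $W\sim\chi_k^2$ and $Z\sim\mathcal N(0,1)$ are independent of each other and of $\Gamma$.

We integrate out $Z$ with the classical formula

$$F(r):=\mathbb E\,e^{-r^2/(2Z^2)}=e^{-r}\qquad(r\ge0). \tag{9}$$

To verify it, differentiate $F(r)=\sqrt{2/\pi}\int_0^\infty e^{-z^2/2-r^2/(2z^2)}dz$ for $r>0$ and substitute $z\mapsto r/z$. This gives $F'=-F$, and $F(0+)=1$.

For $\theta\ge0$ we obtain

$$
\begin{aligned}
(1+\theta)^{-d/2}=\mathbb E\,e^{-\theta Q(\mathbf a)/2}
&\ge\mathbb E\exp\Big(-\frac{\theta\kappa}2-\frac{\theta\kappa W}{2Z^2}\Big)\\
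&=\mathbb E\exp\Big(-\frac{\theta\kappa}2-\sqrt{\theta\kappa W}\Big)\\
&\ge\mathbb E\exp\Big(-\frac{\theta\rho\kappa}2-\frac{W}{2(\rho-1)}\Big)\\
&=(1-1/\rho)^{k/2}\,\mathbb E\,e^{-\theta\rho\kappa/2}.
\end{aligned}
$$

The second line is (9), and the third uses $2\sqrt{\theta\kappa W}\le(\rho-1)\theta\kappa+W/(\rho-1)$. Markov's inequality with $\theta=t-1$ now gives

$$\mathbb P[\rho\kappa\le d/t]\le e^{(t-1)d/(2t)}\,(1-1/\rho)^{-k/2}\,t^{-d/2},$$

which is the stated bound. ∎

### B. Comparison of the Constants

It remains to check that $\Lambda\le\lambda^2$. This serves only to put the bound in the form used in [1]. Write

$$h=nH(k/n),\qquad c=\frac kd\log\frac mk,\qquad \omega=1-\frac1\lambda.$$

By (8), $L(\lambda^2)=2h/d+\omega^2$. So it suffices to show that $L(\Lambda)\le2h/d+c$ and that $c\le\omega^2$.

For the first claim, $p=\binom nke^{-h}$ is the mass of the Binomial$(n,k/n)$ law at $k$. The neighboring masses are $p\frac{k}{k+1}$ and $p\frac{n-k}{n-k+1}$. Each is at least $p/2$, so $p\le1/2$. Hence $p^2(1+1/m)^k\le e/4<1$, and

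$$dL(\Lambda)=2h+dc+\log\big(p^2(1+1/m)^k\big)\le2h+dc.$$

For the second claim, apply $\log r\le\sqrt r-1/\sqrt r$, valid for $r\ge1$, at $r=m/k$. This gives $c^2\le k/m=1-d/m$. Since $nH(k/n)$ increases with $n$,

$$L(\lambda)\ge\frac mdH\Big(\frac km\Big)=c+\log\frac md\ge c-\log(1-c^2).$$

On the other hand, $1-\omega^4=(1-\omega)(1+\omega)(1+\omega^2)\le(1-\omega)e^{\omega+\omega^2}$, so

$$L(\lambda)=-\omega-\log(1-\omega)\le\omega^2-\log(1-\omega^4).$$

The function $r-\log(1-r^2)$ is strictly increasing on $[0,1)$. Therefore $c\le\omega^2$. ∎

## V. DISCUSSION

Inequality (7) explains why the bound is uniform in the signal and the noise level. They determine only the positions of $\binom nk$ subspaces of dimension $k+1$, and a standard Gaussian matrix has the same law on each such subspace. The argument also applies unchanged to any $k$-sparse estimate whose residual is no larger than that of least squares on $S_0$.

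The constant obtained can be noticeably smaller than the original one. At $(\delta,\varepsilon)=(0.5,0.2)$, the two bounds in Theorem 3 are about $116$ and $149$. We do not claim that either is sharp. As in [1], the bounds above do not decide whether $M_n^*(k+2,k)$ is finite.
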